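# Beams, bandwidth and eigenvectors: A short proof of the rank theorem for randomized beamforming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider when a single random aperture code, applied at several wavelengths, preserves the row space of an array imaging operator. The central guarantee of Srinivasa, Davenport and Romberg answers this question for two nested blocks, using a canonical form and a determinant expansion. We give a proof that uses neither. A three-line perturbation argument shows that, unless the coded operator has full row rank, its kernel consists of eigenvectors. This yields the exact rank for every number of beams. It also gives the correct general form of the theorem, whose printed statement needs repair. The other two guarantees of that paper are proved in a few lines each.

## 1. Introduction

An antenna array illuminated at $K$ wavelengths observes a scene $x_0$ through $K$ linear maps $A_1,\dots,A_K$. Reading out every element is expensive, so one records only $l$ linear combinations of the outputs, called beams. With a broadband pulse, the same weight matrix $\phi$ acts at every wavelength. The data are then $M(\phi)x_0$, where

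$$
M(\phi)=\begin{bmatrix}\phi A_1\\ \vdots\\ \phi A_K\end{bmatrix}.
\tag{1.1}
$$

Srinivasa, Davenport and Romberg [1] give three conditions under which a random $\phi$ loses no information. Their Theorem 6.2 is the only one that is both necessary and sufficient, and its proof takes up most of their appendix. We regard it as their main theorem. It concerns two blocks related by $A_1=UA_2$, and says that half the usual number of beams suffices unless $U$ has a real eigenvalue of large multiplicity.

Our proof rests on one observation. Suppose that $\phi$ maximizes the rank of $x\mapsto(\phi Ux,\phi x)$, and that $x\neq0$ is in the kernel. If $x$ and $Ux$ are independent, a small change in $\phi$ can move the image of $x$ in any direction. This would raise the rank, unless the map is already onto. So either the map is onto or its kernel consists of eigenvectors, and in both cases the rank can be read off.

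The result is the formula

$$
\operatorname{rank}M(\phi)=\min\{2l,\ m,\ m+l-g\},
$$

where $m$ is the order of $U$ and $g$ is the largest dimension of a real eigenspace. For example, if $U=\operatorname{diag}(1,1,1,1,-1,-1)$, then $l=1,2,3,4$ beams give ranks $2,4,5,6$. Three beams produce six measurements but do not capture the six-dimensional row space.

## 2. Related work

The proof in [1] first takes $U$ orthogonal and puts it in real canonical form. It sorts the eigenvalues into three classes, finds a suitable monomial for each class, and combines these into a nonzero term of a determinant. This takes five lemmas. General $U$ is treated by a remark on the real Schur form. From [1] we keep only the use of polynomial identity testing.

The underlying algebraic question is older. A subspace $W$ is *anti-invariant* for $T$ if $\dim(W+TW)=2\dim W$. In the two-block problem, $M(\phi)$ has full row rank exactly when the rows of $\phi$ span an $l$-dimensional anti-invariant subspace for $U^T$. Barría and Halmos [2] and Sourour [3] determined the largest dimension of such a subspace. Knüppel and Nielsen [4] treated higher powers of $T$, with a criterion in terms of invariant factors. For these results we follow the accounts in [5, 6], which count such subspaces over finite fields. The full-rank criterion is therefore classical, and our contribution is the proof. It uses no canonical form, invariant factors, induction or construction of a subspace. Unlike [2], it does not cover arbitrary fields.

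Two of our ingredients have clear precedents. The perturbation step, Lemma A.1, is due to Flanders [7]; de Seguins Pazzis [8, Lemmas 2.3 and 3.1] applies it to locally linearly dependent operators. We include its proof. Treating eigenvectors separately from all other vectors is the linear counterpart of treating periodic points separately in delay embedding theorems [9].

## 3. Coded aperture model

### 3.1. Lossless codes

Let each $A_i$ be a real $m\times n$ matrix, let $A$ be their vertical stack, and let $r=\operatorname{rank}A$. For $\phi\in\mathbb R^{l\times m}$, the matrix $M=M(\phi)$ always satisfies $\ker A\subseteq\ker M$. Hence

$$
\ker M=\ker A
\iff \operatorname{rank}M=r
\iff \|(I-P_{M^T})A^T\|=0,
$$

where $P_{M^T}$ is the orthogonal projection onto the row space of $M$. We call $\phi$ *lossless* when these conditions hold. In that case $M^\dagger M=A^\dagger A$, so coded and full noiseless data give the same minimum-norm least squares image.

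### 3.2. Random codes

Throughout, $\phi$ has a continuous distribution: its entries either have a joint density, or are independent and have no atoms. A nonzero polynomial in the entries is then nonzero with probability 1.

Let $L(\phi)$ be a matrix that depends linearly on $\phi$. Applying this fact to a largest minor that is not identically zero gives

$$
\operatorname{rank}L(\phi)=\max_\psi\operatorname{rank}L(\psi)
\quad\text{with probability 1.}
\tag{3.1}
$$

Now take $L(\phi)$ to be the restriction of $\phi$ to a fixed subspace $E\subseteq\mathbb R^m$. Writing $a_+=\max\{a,0\}$, we get

$$
\dim(E\cap\ker\phi)=(\dim E-l)_+
\quad\text{with probability 1.}
\tag{3.2}
$$

## 4. Recovery from coded measurements

### 4.1. Repeated block diagonal sketches: Arbitrary blocks

Let $d_i$ be the increase in rank when $A_i$ is appended to the stack of $A_1,\dots,A_{i-1}$. These are the block widths in the QR factorization used in [1], but the factorization itself is not needed.

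**Theorem 4.1** ([1, Theorem 6.1]). *If $l\ge\max_i d_i$, then $\phi$ is lossless with probability 1.*

*Proof.* The space $E_i=\{A_ix: A_jx=0\text{ for all }j<i\}$ has dimension $d_i$ by rank–nullity. By (3.2), with probability 1, $\phi$ is injective on every $E_i$. If $Ax\ne0$, the first nonzero block $A_ix$ lies in $E_i$, so $\phi A_ix\neq0$. ∎

### 4.2. Repeated block diagonal sketches: Overlapping row spaces

When the row spaces overlap, fewer beams can suffice. The next two theorems are proved in Appendices A and B.

**Theorem 4.2** (general form of [1, Theorem 6.2]). *Let $K=2$. Suppose that $A_2$ has full row rank $m$ and that $\operatorname{row}(A_1)\subseteq\operatorname{row}(A_2)$. Put*

$$
U=A_1A_2^\dagger,\qquad g=\max_{\lambda\in\mathbb R}\dim\ker(U-\lambda I).
$$

*Then for every $l\geq1$, with probability 1,*

$$
\operatorname{rank}M(\phi)=\min\{2l,\ m,\ m+l-g\}.
\tag{4.1}
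$$

*In particular, the following are equivalent:*

- *(a) $g\le\lceil m/2\rceil$;*
- *(b) for every $l\le m/2$, $M(\phi)$ has full row rank with probability 1;*
- *(c) for every $l\ge m/2$, $\phi$ is lossless with probability 1.*

The statement in [1] asserts (a)$\iff$(b) and (a)$\implies$(c), with a different version of (a). It asks that no real eigenvalue of $A_1A_2^T$ have *algebraic* multiplicity above $m/2$. (The order of $U$ is written $n$ there.)

The two versions agree when $A_2$ has orthonormal rows, $U$ is diagonalizable over $\mathbb C$, and $m$ is even. This includes the orthogonal case worked out in detail in [1]. Since geometric multiplicity never exceeds algebraic multiplicity, the printed sufficiency claim also follows whenever $A_2$ has orthonormal rows.

In general, each of our three changes is forced. The following examples all have $l=1$.

1. *The pseudoinverse is needed.* For $A_1=A_2=\operatorname{diag}(1,2)$, the matrix $A_1A_2^T$ has simple eigenvalues, but the two rows of $M(\phi)$ are equal.
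2. *The multiplicity must be geometric.* For $A_2=I$ and $A_1=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$, the eigenvalue $1$ has algebraic multiplicity $2$. Yet $\phi=(a,b)$ gives $\det M(\phi)=-a^2$.
3. *The threshold must be rounded up.* For $A_2=I$ and $A_1=\operatorname{diag}(1,1,-1)$, we have $g=2>3/2$. Yet the rows $(a,b,-c)$ and $(a,b,c)$ are independent with probability 1.

Theorem 4.2 thus keeps the hypotheses of [1] on $A_1$ and $A_2$, corrects the criterion, and also gives the rank when the criterion fails.

For any number of blocks, one good code certifies almost all codes.

**Theorem 4.3** ([1, Theorem 6.3]). *Suppose that $M(V)$ has full row rank for some $V\in\mathbb R^{l\times m}$, orthonormal or not. Then $M(\phi)$ has full row rank with probability 1. If also $l=r/K$, then $\phi$ is lossless with probability 1.*

## 5. Extension to complex operators

Physical imaging operators are complex. All three theorems hold for complex $A_i$, with ranks taken over $\mathbb C$, conjugate transposes in Section 3.1, and $g$ maximized over $\lambda\in\mathbb C$.

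The code $\phi$ may remain real. A nonzero complex polynomial in real variables has a nonzero real or imaginary part, so (3.1) holds with the maximum taken over complex $\psi$. The proofs then apply unchanged over $\mathbb C$.

## 6. Conclusion

For two nested blocks, a random code is limited only by the number of measurements, the rank of the operator, and the largest eigenspace of $U$. Examining the kernel of a code of maximal rank shows this directly, so no good code has to be constructed. As in [1], the guarantees concern exact rank and do not bound the conditioning of the coded operator.

## Appendix A. Proof of Theorem 4.2

**Lemma A.1** (Flanders). *Let $X,Y$ be matrices with $\operatorname{rank}(X+tY)\le\operatorname{rank}X$ for all real $t$. If $Xx=0$, then $Yx\in\operatorname{range}X$.*

*Proof.* Let $Xv_1,\dots,Xv_\rho$ be a basis of $\operatorname{range}X$. For $t\ne0$, the $\rho+1$ vectors

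$$
(X+tY)v_1,\ \dots,\ (X+tY)v_\rho,\qquad Yx=(X+tY)(x/t)
$$

lie in the range of $X+tY$, so they are dependent. Dependence is a closed condition, so letting $t\to0$ shows that $Xv_1,\dots,Xv_\rho,Yx$ are dependent. ∎

**Proof of Theorem 4.2.** Define $Z(\phi):\mathbb R^m\to\mathbb R^{2l}$ by

$$
Z(\phi)x=(\phi Ux,\ \phi x).
$$

Nesting gives $A_1=UA_2$, so $M(\phi)=Z(\phi)A_2$. Since $A_2$ is onto, $M(\phi)$ and $Z(\phi)$ have the same rank.

With probability 1, $Z(\phi)$ has the maximal rank $\rho$ given by (3.1), and (3.2) holds for each of the finitely many real eigenspaces $E$ of $U$. Fix such a $\phi$, and let $N=\ker Z(\phi)$. An eigenvector lies in $N$ exactly when it lies in $\ker\phi$, so

$$
\dim(N\cap E)=(\dim E-l)_+ .
\tag{A.1}
$$

Thus $\rho\le 2l$ and $m-\rho=\dim N\ge(g-l)_+$. Formula (4.1) says that at least one of these two inequalities is an equality.

Suppose that some $x\in N$ has $x$ and $Ux$ independent. As $\psi$ varies over $\mathbb R^{l\times m}$, the vector $Z(\psi)x=(\psi Ux,\psi x)$ takes every value in $\mathbb R^{2l}$. Since $Z(\phi)+tZ(\psi)=Z(\phi+t\psi)$ has rank at most $\rho$, Lemma A.1 puts all these values in the range of $Z(\phi)$. Hence $\rho=2l$.

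Otherwise, every nonzero vector of $N$ is an eigenvector of $U$. They share one eigenvalue, because the sum of two eigenvectors with different eigenvalues is not an eigenvector. So $N$ is zero or lies in one eigenspace, and (A.1) gives $\dim N\le(g-l)_+$. This proves (4.1).

Finally, for $l\le m/2$, formula (4.1) gives rank $2l$ exactly when $g\le m-l$. For $l\ge m/2$, it gives rank $m=r$ exactly when $g\le l$. In each range the strongest of these conditions is $g\le\lceil m/2\rceil$, so (a), (b) and (c) are equivalent. ∎

## Appendix B. Proof of Theorem 4.3

By (3.1), with probability 1, $\operatorname{rank}M(\phi)\ge\operatorname{rank}M(V)=Kl$, which is the number of rows. If $Kl=r$, this says that $\phi$ is lossless. ∎
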